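# Unified Lagrange multiplier type tests of every order for cross-sectional independence in large panel data models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li and Yao (2023) test cross-sectional independence with the traces of the second and fourth powers of the residual correlation matrix. We derive the joint limit of the traces of all fixed powers when the panel dimensions $n$ and $T$ grow proportionally. The errors are i.i.d. over time, and the uniform tail condition $x^3P(|\varepsilon_{it}|>x)\to0$ replaces six or eight moments. Any estimator is allowed if the units are independent given common variables and the squared estimation errors are $O_p(T)$ in total and uniformly $o_p(T)$. Estimation shifts the limit by an explicit function of one matrix. This gives a necessary and sufficient condition for the validity of the original second order test, and a common trend violates it. For least squares with well-conditioned regressors and bounded linear feedback, we remove the shift and compute the power against weak factors. Below the spectral threshold the best order is finite. In the Gaussian one-factor model, a combination of orders tuned to the factor strength approaches the power envelope of scale-invariant tests that observe the true errors.

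*Keywords:* Cross-sectional dependence, Large panels, Weak exogeneity, Heavy tails, Power envelope, Random Matrix Theory

## 1. Introduction

Inference in panel regressions often assumes that the errors of different units are independent. Tests of this assumption must use residuals. When $n$ is comparable to $T$, small estimation errors accumulate over $n^2$ pairs of units and can change the limiting distribution.

The basic statistic is the sum of squared residual correlations of Breusch and Pagan (1980). Large panel versions are due to Pesaran, Ullah and Yamagata (2008), Baltagi, Feng and Kao (2012), Bailey, Jiang and Yao (2021) and Feng et al. (2022). Li and Yao (2021) allowed non-normal errors and added a fourth order statistic. Huang, Li and Yao (2023), henceforth HLY, stated normal limits for orders two and four with weakly exogenous regressors, under $6+\epsilon$ and $8+\epsilon$ moments. They left the power of these tests and the best order as open problems. Hounyo, Kao and Kim (2026) treat order two for serially correlated Gaussian panels.

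More is known for directly observed data. Gao et al. (2017) proved a central limit theorem for linear spectral statistics of correlation matrices under four moments. For i.i.d. regularly varying entries, Li et al. (2024) showed that it holds exactly when $x^3P(|\varepsilon|>x)\to0$. Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) study order two under heavier tails. Onatski, Moreira and Hallin (2013) found the Gaussian power envelope against one weak factor. Dobriban (2017) and Jung, Chung and Lee (2021) optimized linear spectral statistics against such alternatives.

This paper makes two contributions. First, we determine the effect of estimation at every order, under the tail condition of Li et al. and with error laws that may differ across units. The estimation error of a unit may depend arbitrarily on that unit's errors. The effect need not vanish, so Theorems 1 and 2 of HLY are corrected as well as extended. Second, for least squares with bounded linear feedback, we construct corrected tests of every order and solve the power problem for weak factor alternatives.

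We require independence across units given common variables, which HLY do not impose. Common regressors are allowed, but the regressors of one unit may not react to the idiosyncratic errors of another.

Section 2 recalls the existing tests, and Section 3 gives the main theorem. Sections 4 and 5 treat heterogeneous and fixed effects regressions. Section 6 studies power, and Section 7 concludes. All proofs are in the Appendix.

**Notations.** Put $N=T-1$, $c_N=n/N$ and $M=I_T-\mathbf 1\mathbf 1'/T$, and let $\mathcal H$ be the range of $M$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Marchenko–Pastur law with ratio $c$ is $\pi_c$. The constant $C$ may change from line to line.

## 2. Existing tests based on sample correlation

The heterogeneous panel model is
$$y_{it}=x_{it}'\beta_i+v_{it},\qquad i\le n,\quad t\le T, \tag{1}$$
with a fixed number $k$ of regressors, including an intercept. The null hypothesis $H_0$ is that $v_{it}=\sigma_i\varepsilon_{it}$, where $\sigma_i>0$ and the $\varepsilon_{it}$ are independent. Given residual vectors $\hat v_i\in\mathcal H$, set
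$$\hat u_i=\hat v_i/\|\hat v_i\|,\qquad \hat R=(\hat u_i'\hat u_j)_{i,j\le n}.$$
The first statistic of HLY is
$$RLM=\frac{\operatorname{tr}\hat R^2-n-n^2/(T-1)+n/T}{2n/T}.$$
They show that it is asymptotically equivalent to the statistics of Baltagi et al. and Bailey et al. Their second statistic, $RLM_{PE}$, standardizes $\operatorname{tr}\hat R^4$. Table 1 compares the closest results.

*Table 1. Scope of limit theorems under proportional growth.*

| | Orders | Regression residuals | Errors |
|---|---|---|---|
| Bailey et al. (2021) | 2 | yes | normal |
| HLY | 2, 4 | yes | $6+\epsilon$, $8+\epsilon$ moments |
| Li et al. (2024) | all | no | tail $o(x^{-3})$, one law |
| Theorem 1 | all | yes | tail $o(x^{-3})$, unit-specific laws |

## 3. The $RLM_m$ tests and their joint limit

### 3.1 The $RLM_m$ tests

**Assumption 1.** $T\to\infty$ and $n/T\to c\in(0,\infty)$.

**Assumption 2.** The $\varepsilon_{it}$ are independent, identically distributed over $t$, and have mean zero and variance one. Moreover,
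$$\lim_{x\to\infty}\ \sup_{T,i}\ x^3P(|\varepsilon_{i1}|>x)=0.$$

**Assumption 3.** There is a $\sigma$-field $\mathcal G$, independent of $(\varepsilon_{it})$, given which the pairs $(\varepsilon_i,\hat v_i)$ are independent. The vectors $e_i=\hat v_i/\sigma_i-M\varepsilon_i$ satisfy
$$\sum_i\|e_i\|^2=O_p(T),\qquad \max_i\|e_i\|^2=o_p(T).$$

Strictly exogenous regressors and common factors can be placed in $\mathcal G$. For least squares under $H_0$, $\|e_i\|^2$ is the explained sum of squares from regressing $\varepsilon_i$ on the demeaned regressors. The first bound asks that its average over units be bounded in probability. No further exogeneity or stationarity condition is imposed.

Define the shifted Chebyshev polynomials $\Gamma_l$ by
$$\Gamma_l(1+c_N+2\sqrt{c_N}\cos\varphi)=2\cos l\varphi .$$
For $l\ge2$ let
$$Z_l=\operatorname{tr}\Gamma_l(\hat R)-(n-N)(-\sqrt{c_N})^l-\nu_l,$$
where $\nu_2=-1$, $\nu_l=1$ for even $l\ge4$, and $\nu_l=0$ for odd $l$. The effect of estimation is carried by the $T\times T$ matrix
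$$D=\sum_{i=1}^n\big\{E(\hat u_i\hat u_i'\mid\mathcal G)-M/N\big\}.$$

Expanding $|1+\sqrt{c_N}e^{\mathrm i\varphi}|^{2m}$ gives $x^m=a_{m0}+\sum_{l=1}^ma_{ml}\Gamma_l(x)$, with
$$a_{ml}=\sum_{j=0}^{m-l}\binom mj\binom m{j+l}c_N^{\,j+l/2}.$$
Since $\operatorname{tr}\hat R=n$, the standardized trace of order $m\geq 2$ is
$$RLM_m=\frac{\operatorname{tr}\hat R^m-\mu_m}{s_m}=\frac1{s_m}\sum_{l=2}^ma_{ml}Z_l, \tag{2}$$
where $\mu_m=n\int x^md\pi_{c_N}+\sum_{l=2}^ma_{ml}\nu_l$ and $s_m^2=\sum_{l=2}^m2l\,a_{ml}^2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) $\|D\|_F=O_p(1)$, and for every fixed $q\ge2$,*
$$\big(Z_l-c^{-l/2}\operatorname{tr}D^l\big)_{l=2}^q\ \xrightarrow{d}\ N\big(0,\operatorname{diag}(4,6,\dots,2q)\big).$$

*(b) $RLM\xrightarrow{d}N(0,1)$ if and only if $\|D\|_F\xrightarrow{p}0$. In that case $RLM_m\xrightarrow{d}N(0,1)$ for every fixed $m\ge2$.*

As in HLY, the proof has two stages. Lemma 1 treats the correlation matrix of the $\varepsilon_i$. Lemma 2, the main new step, computes the effect of replacing them by residuals. The shift has the form known for spiked covariance matrices (Wang, Silverstein and Yao, 2014). Here $D$ may have full rank and may arise from nonlinear functions of the errors.

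**Remark 1.** The exponent 3 in Assumption 2 cannot be lowered. With only an intercept and regularly varying errors of index in $(2,3)$, Theorem 2.5 of Chen, Pan and Wang (2026) gives a normal limit for $\operatorname{tr}\hat R^2$ on a diverging scale.

### 3.2 Relationship with the $RLM$ and $RLM_{PE}$ tests

We have $\mu_2=n(1+c_N)-c_N$ and $s_2=2c_N$, so $RLM=(1+o(1))RLM_2+o(1)$. For $m=4$,
$$\mu_4=n(1+6c_N+6c_N^2+c_N^3)-6c_N(1+c_N)^2-3c_N^2,$$
$$s_4^2=8c_N^4+96c_N^3(1+c_N)^2+16c_N^2(3+8c_N+3c_N^2)^2 .$$
Thus $RLM_4$ is $RLM_{PE}$ with three constants corrected. HLY print $n^4/(T-1)^2$, $2c^2$ and $8c^2$ where we obtain $n^4/(T-1)^3$, $3c^2$ and $8c^4$.

As a check, take normal errors and only an intercept, and write $n_j=n(n-1)\cdots(n-j+1)$. Direct expansion gives
$$E\operatorname{tr}\hat R^4=n+\frac{6n_2}N+\frac{6n_3}{N^2}+\frac{n_4}{N^3}+\frac{3n_2}{N(N+2)}=\mu_4+o(1).$$

## 4. Static and dynamic panel data models

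We now evaluate the shift for least squares in (1), under $H_0$ and under weak factor alternatives. Let $X_i$ be the $T\times(k-1)$ matrix of demeaned nonconstant regressors. Let $P_i$ be the projection on its columns, and put $\bar P=n^{-1}\sum_iP_i$.

**Assumption 4.** The quantities $F,\lambda_i,\zeta_{ij},L_{ij}$ below are measurable with respect to a $\sigma$-field $\mathcal G$ independent of $(\varepsilon_{it})$.

(i) $v_i=\sigma_i(\varepsilon_i+F\lambda_i)$, where $F$ is $T\times p$ and $p$ is fixed. In probability, $F'MF/T\to I_p$, $\max_i\|\lambda_i\|\to0$, and $\sum_i\lambda_i\lambda_i'$ converges to a constant matrix with eigenvalues $h_1,\dots,h_p$.

(ii) The $j$th nonconstant regressor of unit $i$ is $\zeta_{ij}+L_{ij}\varepsilon_i\in\mathbb R^T$. Here $L_{ij}$ is strictly lower triangular, $\|L_{ij}\|\le C$, and $\max_{i,j}\|M\zeta_{ij}\|^2=O_p(T)$.

(iii) For some $c_0>0$, $P\{\min_i\lambda_{\min}(X_i'X_i/T)\ge c_0\}\to1$.

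(iv) $\max_{i,j}\|\zeta_{ij}'MF\|=o_p(T)$.

The null hypothesis is the case $p=0$, in which (iv) is empty. Strictly exogenous regressors have $L_{ij}=0$. Suppose instead that one regressor is $y_{i,t-1}$, with coefficient $\phi_i$, while the others and the initial value are exogenous. Its feedback matrix has entries $\sigma_i\phi_i^{s-t-1}$ for $s>t$. Its norm is bounded if $\sup_i|\phi_i|<1$ and $\sup_i\sigma_i<\infty$.

Define the feasible statistics
$$Z_l^*=Z_l-(-\sqrt{c_N})^l\operatorname{tr}\bar P^{\,l},\qquad RLM_m^*=\frac1{s_m}\sum_{l=2}^ma_{ml}Z_l^* .$$

**Theorem 2.** *Under Assumptions 1, 2 and 4, for every fixed $q$, the variables $Z_2^*,\dots,Z_q^*$ converge jointly to independent normal variables, with*
$$Z_l^*\xrightarrow{d}N\Big(\sum_{j=1}^p(h_j/\sqrt c)^l,\ 2l\Big).$$
*In particular, $RLM_m^*\xrightarrow{d}N(0,1)$ under $H_0$ for every fixed $m\ge2$.*

**Remark 2.** Under $H_0$ and these assumptions, $RLM$ is therefore valid exactly when $\operatorname{tr}\bar P^2\xrightarrow{p}0$. Take normal errors and $x_{it}=(1,t/T)'$. Assumptions 1–4 of HLY hold, but $\operatorname{tr}\bar P^2=1$ and $RLM\xrightarrow{d}N(c/2,1)$. At $c=2$, a nominal 5% test has limiting size 26%. For order two, normal errors and strictly exogenous regressors, this bias is implicit in the exact mean computed by Pesaran, Ullah and Yamagata (2008).

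## 5. Fixed effects panel data model

Let $y_{it}=x_{it}'\beta+\alpha_i+v_{it}$. With $X_i$ again demeaned, the residuals are $\hat v_i=Mv_i-X_i(\hat\beta-\beta)$. A pooled estimator makes them dependent across units, so a separate statement is needed.

**Theorem 3.** *Suppose $H_0$ and Assumptions 1 and 2 hold. Suppose the pairs $(\varepsilon_i,X_i)$ are independent given a $\sigma$-field independent of $(\varepsilon_{it})$, and*
$$\max_i\|X_i\|/\|Mv_i\|=O_p(1),\qquad \hat\beta-\beta=o_p(T^{-1/2}).$$
*Then $(Z_l)_{l=2}^q\xrightarrow{d}N(0,\operatorname{diag}(4,6,\dots,2q))$ for every fixed $q$.*

The rate condition tolerates a bias of order $1/T$, such as that of the within estimator in a stable dynamic panel.

## 6. Power and the choice of $m$

Consider one factor of strength $h>0$, and put $\theta=h/\sqrt c$. A one-sided level $\alpha$ test whose statistic converges to $N(\eta,1)$ has limiting power $\Phi(\eta-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. With $a_{ml}$ and $s_m$ evaluated at $c$, define
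$$\eta_m(\theta)=\frac1{s_m}\sum_{l=2}^ma_{ml}\theta^l,\qquad \bar\eta_q(\theta)=\Big(\sum_{l=2}^q\frac{\theta^{2l}}{2l}\Big)^{1/2},\qquad W_q(\theta)=\frac1{\bar\eta_q(\theta)}\sum_{l=2}^q\frac{\theta^l}{2l}Z_l^* .$$
The weights in $W_q$ come from the Cauchy–Schwarz argument that Jung, Chung and Lee (2021) use for observed data. Limits in $m$ and $q$ are taken after the limit in $T$.

**Theorem 4.** *Suppose Assumptions 1, 2 and 4 hold with $p=1$ and $h_1=h>0$.*

*(a) $RLM_m^*\xrightarrow{d}N(\eta_m(\theta),1)$. Order four has greater limiting power than order two if and only if*
$$c\theta^2+4\sqrt c(1+c)\theta>\sqrt{J_c^2+24c(1+c)^2+2c^2}-J_c,\qquad J_c=6+16c+6c^2 .$$

*(b) If $\theta<1$, then $\eta_m(\theta)\to0$ as $m\to\infty$, so the limiting power is maximized at a finite order. If $\theta>1$, then $\eta_m(\theta)\to\infty$.*

*(c) $W_q(\theta)\xrightarrow{d}N(\bar\eta_q(\theta),1)$, while its null limit is $N(0,1)$. We have $\bar\eta_q(\theta)\ge\eta_m(\theta)$ for all $m\le q$. As $q\to\infty$, $\bar\eta_q(\theta)$ diverges if $\theta\ge1$, and otherwise increases to*
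$$\bar\eta(\theta)=\big\{-\tfrac12\log(1-\theta^2)-\tfrac12\theta^2\big\}^{1/2}.$$

*(d) Suppose also that $\theta<1$, the $\sigma_i$ are equal, and the $\varepsilon_{it}$ and the entries of $F$ are i.i.d. standard normal. Let the loading vector be independent of them and uniform on the sphere of radius $\sqrt h$. Then no test of asymptotic level $\alpha$ that is a scale-invariant function of the true error matrix $(v_{it})$ has limiting power above $\Phi(\bar\eta(\theta)-z_\alpha)$.*

The bound in (d) is due to Onatski, Moreira and Hallin (2013). Part (c) shows that it can be approached arbitrarily closely after fitting $n$ separate, possibly dynamic, regressions. The test that does so keeps its level and its limiting power under every error law in Assumption 2.

At $c=1$, the inequality in (a) holds for $\theta$ above approximately $0.21$. Table 2 evaluates the formulas; we have run no simulations.

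*Table 2. Limiting power (%) at the 5% level.*

| $(c,h)$ | $RLM_2^*$ | $RLM_4^*$ | $W_q(\theta)$, $q\to\infty$ |
|---|---|---|---|
| $(1,\,0.9)$ | 11 | 12 | 16 |
| $(1,\,0.99)$ | 12 | 15 | 33 |
| $(2,\,3)$ | 73 | 98 | 100 |

## 7. Conclusion

Under Assumptions 1–3, estimation affects the limits of all traces of the residual correlation matrix through the single matrix $D$. Under Assumption 4, this effect splits into an observable design term and a factor signal. The split yields valid tests of every order together with their power functions.

Feedback between units, a growing number of regressors, orders that grow with $T$, and alternatives with nonvanishing individual loadings are not covered.

## Appendix

Put $S_i=\|M\varepsilon_i\|^2$, $u_i=M\varepsilon_i/\sqrt{S_i}$ and $d_i=\hat u_i-u_i$. If $S_i=0$, let $u_i$ be an independent uniform unit vector in $\mathcal H$. If $\hat v_i=0$, let $\hat u_i=u_i$. Write $U=(u_1,\dots,u_n)$, $R=U'U$ and $A=UU'$, and define $\hat U,\hat A$ likewise. The theorems rest on two lemmas.

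**Lemma 1.** *Under Assumptions 1 and 2, the variables $Z_2,\dots,Z_q$ computed from $R$ converge jointly to independent $N(0,2l)$ variables.*

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let the $\hat u_i\in\mathcal H$ be unit vectors such that the triples $(\varepsilon_i,u_i,\hat u_i)$ are independent given $\mathcal G$, with $\mathcal G$ independent of $(\varepsilon_{it})$. Suppose $\sum_i\|d_i\|^2=O_p(1)$ and $\max_i\|d_i\|=o_p(1)$. Then $\|D\|_F=O_p(1)$ and, for each $l\ge1$,*
$$\operatorname{tr}\Gamma_l(\hat R)-\operatorname{tr}\Gamma_l(R)=c^{-l/2}\operatorname{tr}D^l+o_p(1).$$

An operator on $\mathcal H$ is a possibly complex $T\times T$ matrix $K=MKM$, and the identity is $I=M$. We write $K^\circ=K-(\operatorname{tr}K/N)I$, and $\operatorname{diag}K$ for the vector of $T$ diagonal entries. A prime denotes transposition without conjugation. We first prove three auxiliary lemmas.

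**Lemma 3.** *Under Assumption 2, the following hold uniformly in the omitted index $i$ and in the nonrandom matrix $K$.*

*(a) The event $\mathcal E=\{S\ge T/4,\ \|\varepsilon\|^2\le37S\}$ satisfies $P(\mathcal E^c)\le Ce^{-T/C}$.*

*(b) $Eu=0$, $Euu'=I/N$, and $(E\|Ku\|^{5/2})^{2/5}\le C\|K\|_F/\sqrt T$. For any random vector $d$, $\|E\,du'\|_F^2\le E\|d\|^2/N$.*

*(c) The variable $Q(K)=T^{-1}\sum_{s\ne t}K_{st}\varepsilon_s\varepsilon_t$ has $L^{5/2}$ norm at most $C\|K\|_F/T$. If $K$ is a traceless operator on $\mathcal H$, then*
$$E|u'Ku-Q(K)|^2\le o(T^{-2})\|K\|_F^2+o(T^{-3/2})\|\operatorname{diag}K\|^2 .$$

*(d) $\operatorname{Var}(u'Ku)\le o(T^{-3/2})\|K\|_F^2$.*

*Proof.* Assumption 2 bounds $E|\varepsilon_t|^{5/2}$ uniformly.

(a) We have $S\ge\sum_{t\le T/2}(\varepsilon_{2t}-\varepsilon_{2t-1})^2/2$. The summands are independent and uniformly integrable, with mean one. Truncation and Hoeffding's inequality give $S\ge T/4$ outside an exponentially small event. Likewise, at least half of the $|\varepsilon_t|$ are at most 2, which implies $S\ge(T/2)(|\bar\varepsilon|-2)_+^2$. Then $T\bar\varepsilon^2\le4S+8T\le36S$, and $\|\varepsilon\|^2=S+T\bar\varepsilon^2\le 37S$.

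(b) The vector $u$ is exchangeable, has norm one and is orthogonal to $\mathbf 1$. This gives its first two moments. The last claim is then Bessel's inequality.

Burkholder's and Minkowski's inequalities give $\|\sum_tY_t\|_{L^{5/2}}^2\le C\sum_t\|Y_t\|_{L^{5/2}}^2$ for martingale differences. Hence $\|a'\varepsilon\|_{L^{5/2}}\le C\|a\|$, and by (a), $\|a'u\|_{L^{5/2}}\le C\|a\|/\sqrt T$. Sum the squares over the rows of $K$, using Minkowski's inequality.

(c) Applying the martingale inequality twice bounds $Q(K)$. On $\mathcal E$,
$$u'Ku-Q(K)=Q(K)(T/S-1)+\sum_tK_{tt}b_t,\qquad b_t=1_{\mathcal E}\,\varepsilon_t^2/S.$$
The factor $(T/S-1)1_{\mathcal E}$ is bounded and tends to zero in probability, so Hölder's inequality handles the first term. The $b_t$ are nonnegative and exchangeable, and $\sum_tK_{tt}=0$. The second term therefore has second moment $(Eb_1^2-Eb_1b_2)\|\operatorname{diag}K\|^2\le Eb_1^2\|\operatorname{diag}K\|^2$. Moreover,
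$$Eb_1^2\le CE\min(1,\varepsilon_1^4/T^2)=\frac C{T^2}\int_0^{\sqrt T}4x^3P(|\varepsilon_1|>x)\,dx=o(T^{-3/2}).$$
The contribution of $\mathcal E^c$ is exponentially small.

(d) Apply (c) to $(MKM)^\circ$. ∎

**Lemma 4.** *Under Assumptions 1 and 2, $\|U\|=O_p(1)$.*

*Proof.* Work on $\bigcap_i\mathcal E_i$, and call $\varepsilon_{it}$ large if $|\varepsilon_{it}|>T^{0.45}$. The probability that some row or column has three large entries is $O(T\cdot T^3\cdot T^{-4.05})=o(1)$. After division by $\sqrt{S_i}$, each entry is at most $\sqrt{37}$ in modulus. So, with probability tending to one, the large entries contribute at most $2\sqrt{37}$ to $\|U\|$.

The truncated entries have means $O(T^{-0.9})$, and the matrix of means has norm $O(T^{0.1})$. A matrix with independent centered entries, bounded by $b$ and with variances at most one, has norm $O_p(\sqrt n+\sqrt T+b\sqrt{\log(n+T)})$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13). With $b=2T^{0.45}$ this is $O_p(\sqrt T)$. Since $S_i\ge T/4$, the lemma follows. ∎

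**Resolvent conventions.** Fix a large $\rho$, and let $z$ be a nonreal point with $|z|=\rho$. By conjugation it suffices to treat $\Im z>0$. We write $a\lesssim b$ if $|a|\le C|\Im z|^{-k_0}b$ for an absolute constant $k_0$. We write $a=\bar o(b)$ if $C$ can be replaced by a null sequence. These bounds are uniform in $z$, in $i$, and in the parameter $\tau$ below.

For a positive semidefinite $B$ on $\mathcal H$, let $\ell_B(z)=\sum_j\log(1-\lambda_j(B)/z)$ and $G=(B-z)^{-1}$. For real $x\in\mathcal H$,
$$\ell_{B+xx'}-\ell_B=\log(1+x'Gx),\qquad (B+xx'-z)^{-1}-G=-\frac{Gxx'G}{1+x'Gx}. \tag{A.1}$$
The numbers $x'Gx$ and $\operatorname{tr}G/N$, and their expectations, lie in the convex cone $\{a:\Im a\ge0,\ \Im(za)\ge0\}$. There $|1+a|\ge\Im z/\rho$, so the first three derivatives of $\log(1+a)$ are $\lesssim1$.

To recover traces, fix a large integer $k_1$. Let $\psi_m(z)$ be $(1-\rho^2/z^2)^{k_1}$ times the polynomial part at infinity of $z^{m-1}(1-\rho^2/z^2)^{-k_1}$. Then $|\psi_m(z)|\le C|\Im z|^{k_1}$ on the circle, and $\psi_m(z)=z^{m-1}+O(1/z)$ at infinity. If $Y$ is analytic on $\{|z|\ge\rho\}$ and vanishes at infinity, then
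$$\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\psi_m(z)Y(z)\,dz=\text{the coefficient of }z^{-m}\text{ in }Y. \tag{A.2}$$
For $Y=\ell_B$ with $\|B\|<\rho$, this equals $-\operatorname{tr}B^m/m$.

The next lemma takes $\mathcal G$ trivial and assumes
$$\sum_iE\|d_i\|^2\le C,\qquad \sum_iE\|d_i\|^4\to0. \tag{A.3}$$
For $\tau\in[0,1]$, use independent coins to set $\tilde u_i=\hat u_i$ with probability $\tau$, and $\tilde u_i=u_i$ otherwise. Let $G$ be the resolvent of $\tilde A=\sum_i\tilde u_i\tilde u_i'$, and let $G_i$ be the resolvent with unit $i$ omitted. A superscript $0$ refers to $\tau=0$. By permutation invariance, $EG^0=gI$ for a scalar $g$.

**Lemma 5.** *Suppose Assumptions 1 and 2 and (A.3) hold, with independent units. There are numbers $\kappa_i$ with $\sum_i\kappa_i\to0$ such that, for nonrandom $K$ on $\mathcal H$ and unit vectors $a,b$:*

*(a) $E|\hat u_i'K\hat u_i-u_i'Ku_i|^2+E|\tilde u_i'K\tilde u_i-\operatorname{tr}K/N|^2\le\kappa_i\|K\|_F^2$.*

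*(b) $E\|G_i-G^0\|_F^4\lesssim1$, and hence $\|EG_i-gI\|_F\lesssim1$.*

*(c) $\operatorname{Var}\operatorname{tr}(KG_i)\lesssim\|K\|_F^2$, $\operatorname{Var}(a'G_ib)=\bar o(1)$, and $\|EG_i-EG\|_F=\bar o(1)$.*

*(d) $E\|\operatorname{diag}G_i^\circ\|^2=\bar o(\sqrt T)$ and $E|u_i'G_iu_i-g|^2\lesssim1/T$.*

*(e) The differences $\delta_i=\hat u_i'G_i\hat u_i-u_i'G_iu_i$ satisfy $\sum_iE|\delta_i|^2=\bar o(1)$.*

*Proof.* (a) The first difference is $d_i'Ku_i+u_i'Kd_i+d_i'Kd_i$. Since $\|d_i\|\le2$, Hölder's inequality and Lemma 3(b) give
$$E\|d_i\|^2\|Ku_i\|^2\le C(E\|d_i\|^4)^{1/5}\|K\|_F^2/T.$$
By Lemma 3(d), we may take $\kappa_i=o(T^{-3/2})+C(E\|d_i\|^4)^{1/5}/T+CE\|d_i\|^4$.

(b) With $\tilde U=(\tilde u_1,\dots,\tilde u_n)$,
$$G-G^0=-G\{\tilde U(\tilde U-U)'+(\tilde U-U)U'\}G^0 .$$
Both $\|G\tilde U\|$ and $\|U'G^0\|$ are $\lesssim1$, so $\|G-G^0\|_F\lesssim\|\tilde U-U\|_F$. The fourth moment of this norm is bounded, by (A.3) and independence. Also $\|G_i-G\|_F\lesssim1$ by (A.1).

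(c) The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_iE|Y-Y_i|^2$ whenever $Y_i$ does not involve unit $i$. With (A.1) and (a), it gives
$$\operatorname{Var}\operatorname{tr}(KG)\lesssim\sum_iE|\tilde u_i'G_iKG_i\tilde u_i|^2\lesssim\|K\|_F^2\sum_i\kappa_i+\frac n{N^2}\|K\|_*^2, \tag{A.4}$$
where $\|K\|_*\le\sqrt N\|K\|_F$ is the nuclear norm. The same bound holds with $G_i$ in place of $G$. This proves the first claim, and $K=ba'$ gives the second. For $\|K\|_F\le1$, the bound on a single summand gives $|E\operatorname{tr}K(G-G_i)|\lesssim(\kappa_i+1/N)^{1/2}$, which proves the third.

(d) At $\tau=0$ we may take $\kappa_i=o(T^{-3/2})$ in (A.4). Hence $\operatorname{Var}G^0_{tt}=\bar o(T^{-1/2})$. The vector $\operatorname{diag}G_i^\circ$ is $\operatorname{diag}G_i$ minus its average, so
$$\|\operatorname{diag}G_i^\circ\|\le\|G_i-G^0\|_F+\|\operatorname{diag}(G^0-gI)\|.$$
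This proves the first claim. Lemma 3(c) now gives $E|u_i'G_i^\circ u_i|^2\lesssim1/T$. Finally, (b) and (c) with $K=I$ give $E|\operatorname{tr}G_i/N-g|^2\lesssim1/T$.

(e) Write $G_i=gI+(EG_i-gI)+(G_i-EG_i)$. The first part contributes nothing to $\delta_i$, because both vectors have norm one. By (a) and (b), the second contributes a term with second moment $\lesssim\kappa_i$. The third contributes $d_i'(G_i-EG_i)(\hat u_i+u_i)$. Conditioning on unit $i$ and using (c), its second moment is $\bar o(1)E\|d_i\|^2$. Sum over $i$. ∎

**Proof of Lemma 1.** *Step 1: reduction to normal errors.* We use Lindeberg's replacement method (see Chatterjee, 2006), one unit at a time. Let $\Psi(B)$ be a real linear combination of the integrals in (A.2) with $Y=\ell_B$. It is real and is defined for every $B$. Each hybrid array satisfies Assumption 2 with the same bounds, so Lemma 5 applies uniformly with $d_i=0$.

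At the $i$th replacement put $\chi(z)=u_i'G_i^\circ(z)u_i$. By (A.1), $\Psi$ depends on $u_i$ only through $\log(1+\operatorname{tr}G_i/N+\chi)$. Expand $e^{\mathrm i\Psi}$ to second order in $\chi$. The resulting terms are integrals of $\chi(z)$, $\chi(z)^2$ and $\chi(z_1)\chi(z_2)$ against kernels independent of $u_i$. The remainder is bounded by a weighted integral of $|\chi|^3$. For large $k_1$, the kernels and the weight absorb every negative power of $|\Im z|$ below.

The linear terms have conditional mean zero. Put $Q(z)=Q(G_i^\circ(z))$. Lemmas 3(c) and 5(d) give
$$E|\chi-Q|^2=\bar o(1/T),\qquad E|Q|^{5/2}\lesssim T^{-5/4}.$$
We may therefore replace $\chi$ by $Q$ in the quadratic terms at a cost of $o(1/T)$. The conditional mean of $Q(z_1)Q(z_2)$ depends only on the first two moments of $\varepsilon_{it}$, so it is the same for normal errors.

For the remainder, $|\chi|\lesssim1$. Separating the cases $|\chi|\le2|Q|$ and $|\chi|>2|Q|$ gives $|\chi|^3\lesssim|Q|^{5/2}+|\chi-Q|^2$. Thus each replacement changes $Ee^{\mathrm i\Psi}$ by $o(1/T)$, and all $n$ together change it by $o(1)$. By Lemma 4, $P(\|A\|\ge\rho)$ is arbitrarily small for large $\rho$. It therefore suffices to treat normal errors.

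*Step 2: normal errors.* The variables $r_i=S_i/N$ are now independent of $U$. The matrix $W=\sum_ir_iu_iu_i'$ has the nonzero eigenvalues of an $n\times n$ sample covariance matrix $W_0$ of $N$ standard normal vectors. Theorem 1.1 of Bai and Silverstein (2004), written in the Chebyshev basis, states that the variables
$$\operatorname{tr}\Gamma_l(W_0)-n\int\Gamma_l\,d\pi_{c_N},\qquad l\ge1,$$
converge jointly to independent $N(\{1+(-1)^l\}/2,\,2l)$ variables.

For $c_N<1$, the measure $\pi_{c_N}$ has density $(2/\pi)\sin^2\varphi/(1+c_N+2\sqrt{c_N}\cos\varphi)$ in $\varphi\in[0,\pi]$. Expanding the Poisson kernel gives $n\int\Gamma_l\,d\pi_{c_N}=(n-N)(-\sqrt{c_N})^l$ for $l\ge2$. The identity extends to all $c_N$, because the moments of $\pi_c$ are polynomials in $c$.

To compare $W$ with $A$, insert the $r_i$ one at a time. This gives
$$\ell_W-\ell_A=\sum_i\{\log(1+r_ia_i)-\log(1+a_i)\},$$
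where $a_i$ is the quadratic form at $u_i$ of the resolvent of $\sum_{j<i}r_ju_ju_j'+\sum_{j>i}u_ju_j'$. Since $E\sum_j(\sqrt{r_j}-1)^2\le C$, the argument of Lemma 5(b), together with Lemma 5(d), gives $E|a_i-g|^2\lesssim1/T$.

We next identify the limit of $g$. From $G\tilde A=I+zG$ and (A.1),
$$\operatorname{tr}K+z\operatorname{tr}(KG)=\sum_i\frac{\tilde u_i'KG_i\tilde u_i}{1+\tilde u_i'G_i\tilde u_i}. \tag{A.5}$$
Take $K=I/N$ and $\tau=0$. By Lemma 5(d), every limit point $g_\infty$ of $g$ satisfies $1+zg_\infty=cg_\infty/(1+g_\infty)$. Setting $\omega=g_\infty/(1+g_\infty)$ and $w=-\sqrt c\,\omega$, we obtain
$$\frac c{1+g_\infty}-z=\frac1{g_\infty},\qquad z=1+c+\sqrt c\,(w+1/w). \tag{A.6}$$
Since $\Im w\le0<\Im z$, the number $w$ is the unique root with $|w|<1$. Hence $g\to g_\infty$. This identification did not use normality.

The variable $a_i$ is independent of $(r_j)_{j\ge i}$. Also $E(r_i-1)^2=2/N$ and $E|r_i-1|^3=O(N^{-3/2})$. A second order expansion in $r_i-1$, whose linear terms are martingale differences, therefore yields
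$$\ell_W-\ell_A=-\frac w{\sqrt c}\sum_i(r_i-1)-w^2+\text{error}.$$
The $L^1$ norm of the error is $\lesssim1$ and tends to zero for each $z$. By (A.2) and dominated convergence, its Laurent coefficients are $o_p(1)$ on $\{\|W\|,\|A\|<\rho\}$. Since $w\sim\sqrt c/z$ at infinity, the same holds for its coefficients in powers of $w$.

The identity $\log(1-2w\cos\varphi+w^2)=-\sum_{l\ge1}2w^l\cos(l\varphi)/l$ gives, for two positive semidefinite operators on $\mathcal H$ and large $|z|$,
$$\ell_{B_1}-\ell_{B_2}=-\sum_{l\ge1}\frac{w^l}l\{\operatorname{tr}\Gamma_l(B_1)-\operatorname{tr}\Gamma_l(B_2)\}. \tag{A.7}$$
Here $\Gamma_l$ is formed with $c$. When these differences are all $O_p(1)$, so are the differences of traces of powers, and replacing $c$ by $c_N$ costs $o_p(1)$.

It follows that $\operatorname{tr}\Gamma_l(W_0)-\operatorname{tr}\Gamma_l(R)$ converges in probability to $2$ for $l=2$, and to $0$ for $l\ge3$. This gives the constants $\nu_l$ and proves the lemma. ∎

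**Proof of Lemma 2.** *Step 1: conditioning.* For conditionally independent $Y_i\in[0,16]$ and $0<t\le1$,
$$E\big(e^{-t\sum Y_i}\mid\mathcal G\big)\le\exp\Big\{-\frac tC\sum E(Y_i\mid\mathcal G)\Big\}.$$
Taking expectations shows that $\sum E(Y_i\mid\mathcal G)$ is $O_p(1)$, or $o_p(1)$, whenever $\sum Y_i$ is. Apply this to $\|d_i\|^2$ and $\|d_i\|^4$. With probability arbitrarily close to one, the conditional law then satisfies (A.3) with a fixed constant and a fixed null sequence. A limit valid for every sequence of such laws holds uniformly over them. We may therefore assume that $\mathcal G$ is trivial and that (A.3) holds.

Write $D=\sum_iD_i$ with
$$D_i=E(d_iu_i'+u_id_i'+d_id_i'). \tag{A.8}$$
Then $\operatorname{tr}D_i=0$, and Lemma 3(b) gives $\sum_i\|D_i\|_F\le C$. Also $\|\hat U\|\le\|U\|+\|\hat U-U\|_F=O_p(1)$. Choose $\rho>(1+\sqrt c)^2$ so large that $|\omega|\,\|D\|\le1/2$ for $|z|\ge\rho$. Put $Y=\ell_{\hat A}-\ell_A$.

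*Step 2: the variance of $Y$.* Take $\tau=1$, and let
$$\hat a_i=\hat u_i'G_i\hat u_i,\quad a_i=u_i'G_i^0u_i,\quad t_i=\operatorname{tr}(G_i-G_i^0)/N,\quad \varrho_i=|\hat a_i-g|+|a_i-g|.$$
Removing unit $i$ changes $Y$ by $\log(1+\hat a_i)-\log(1+a_i)$. Taylor's formula and $\varrho_i\lesssim1$ give
$$\Big|\log(1+\hat a_i)-\log(1+a_i)-\frac{t_i}{1+g}\Big|\lesssim|\hat a_i-a_i-t_i|+|t_i|\varrho_i .$$
Here $\hat a_i-a_i-t_i=\delta_i+u_i'(G_i-G_i^0)^\circ u_i$. By Lemma 5(a), (b) and (e), the second moments of these terms sum to $\bar o(1)$. Lemma 5 also gives $E|t_i|^4\lesssim N^{-2}$ and $E\varrho_i^4=\bar o(1)$, so $E|t_i|^2\varrho_i^2=\bar o(1/N)$. As $t_i$ does not involve unit $i$, the Efron–Stein inequality gives $\operatorname{Var}Y=\bar o(1)$.

*Step 3: the mean of $Y$.* Differentiating in the coin probability,
$$\frac d{d\tau}E\ell_{\tilde A}=\sum_iE\{\log(1+\hat u_i'G_i\hat u_i)-\log(1+u_i'G_iu_i)\}=\sum_i\frac{E\delta_i}{1+g}+\bar o(1).$$
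Indeed, the error is $\lesssim\sum_iE|\delta_i|(|\delta_i|+|u_i'G_iu_i-g|)$. This is $\bar o(1)$ by Cauchy–Schwarz and Lemma 5(d), (e).

By independence, $E\delta_i=\operatorname{tr}(D_iEG_i)$. Put $\Delta=EG-gI$, so that $\|\Delta\|_F\lesssim1$. Lemma 5(c) and $\operatorname{tr}D=0$ give
$$\frac d{d\tau}E\ell_{\tilde A}=\frac{\operatorname{tr}(D\Delta)}{1+g}+\bar o(1). \tag{A.9}$$
In particular, $E|Y|\lesssim1$.

*Step 4: evaluation of $\operatorname{tr}(D\Delta)$.* Fix $z$, and let $K$ be a traceless operator with $\|K\|_F\le C$. Lemma 5(b), (c) give $E|\operatorname{tr}(KG_i)|^2\lesssim1$. By Lemma 5(a), (d) and (e),
$$\sum_iE|\tilde u_i'KG_i\tilde u_i|^2\lesssim\sum_i\kappa_i+\frac n{N^2}\to0,\qquad \sum_iE|\tilde u_i'G_i\tilde u_i-g|^2\lesssim1.$$
By Cauchy–Schwarz, we may thus replace each denominator by $1+g$ when taking expectations in (A.5). Since $E\tilde u_i\tilde u_i'=I/N+\tau D_i$, Lemma 5(c) yields
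$$z\operatorname{tr}(K\,EG)=\frac{\operatorname{tr}\{K\,EG\,(c_NI+\tau D)\}}{1+g}+o(1),$$
uniformly in $\tau$ and $K$.

Substitute $EG=gI+\Delta$. The multiples of $I$ drop out because $\operatorname{tr}K=0$. The remaining matrices have bounded Frobenius norm, so $g$ and $c_N$ may be replaced by their limits. Multiplying by $g_\infty$ and using (A.6), we get
$$\operatorname{tr}K\{\Delta(I+\tau\omega D)+\tau g_\infty\omega D\}=o(1). \tag{A.10}$$

Let $J=(I+\tau\omega D)^{-1}D$. From $J=D-\tau\omega JD$ we obtain $\operatorname{tr}J=-\tau\omega\operatorname{tr}(JD)=O(1)$. Hence $\|J-J^\circ\|_F\to0$, and (A.10) holds with $K=J$. It then reads
$$\operatorname{tr}(D\Delta)=g_\infty\operatorname{tr}J+o(1).$$
By (A.9),
$$\frac d{d\tau}E\ell_{\tilde A}=\omega\operatorname{tr}J+o(1)=\frac d{d\tau}\operatorname{tr}\log(I+\tau\omega D)+o(1).$$

*Step 5: conclusion.* Integrate over $\tau$ and use Step 2. For each nonreal $z$ on the circle,
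$$Y(z)+\sum_{l\ge1}\frac{w^l}l\,c^{-l/2}\operatorname{tr}D^l\to0\quad\text{in }L^1,$$
and the $L^1$ norm of the left side is $\lesssim1$. On $\{\|A\|,\|\hat A\|<\rho\}$, (A.2) and dominated convergence show that its Laurent coefficients are $o_p(1)$. This event has probability arbitrarily close to one for large $\rho$. Comparing coefficients with (A.7) proves the lemma. ∎

**Proof of Theorem 1.** We have $\|d_i\|\le2\|e_i\|/\sqrt{S_i}$, so Lemma 3(a) and Assumption 3 give the hypotheses of Lemma 2. Lemmas 1 and 2 prove (a). With (2), they also prove sufficiency in (b).

For necessity, write $RLM_2=\xi_T+\|D\|_F^2/(2c)$, where $\xi_T\xrightarrow{d}N(0,1)$. If $RLM_2$ has the same limit, the nonnegative variable $\arctan(RLM_2)-\arctan(\xi_T)$ has mean tending to zero. Since $\xi_T$ is tight, $\|D\|_F\xrightarrow{p}0$. ∎

**Proof of Theorem 2.** As in Step 1 of Lemma 2, condition on $\mathcal G$ and treat its variables as nonrandom. We omit $i$. All estimates are uniform in $i$, and matrix errors are measured in Frobenius norm. Let $\zeta$ be the matrix with columns $M\zeta_j$, and define
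$$V=\zeta/\sqrt T+(ML_1u,\dots,ML_{k-1}u),\qquad \xi_j=(M\zeta_j+L_j\varepsilon)'\varepsilon/\sqrt T,$$
$$B=E\xi\xi',\qquad \gamma=MF\lambda/\sqrt T,\qquad b=T^{-1/2}+\|\lambda\|.$$
Then $\|V\|\le C$, $\sum_ib_i^2\le C$ and $\max_ib_i\to0$. Because each $L_j$ is strictly lower triangular,
$$E\xi=0,\qquad E\xi\varepsilon'=\zeta'/\sqrt T,\qquad B=\{\zeta'\zeta+(\operatorname{tr}L_j'L_{j'})_{j,j'}\}/T .$$
By Lemma 3(c) and the linear bound in its proof, $\xi$ is bounded in $L^{5/2}$.

We also have $(X'\varepsilon)_j=\sqrt T\xi_j-\bar\varepsilon\,\mathbf 1'L_j\varepsilon$ and $\|\varepsilon/\sqrt T-u\|=o_p(1)$. With Lemma 3(b), (d), these give
$$X/\sqrt T=V+o_p(1),\qquad X'\varepsilon/\sqrt T=\xi+o_p(1),\qquad V'V=B+o_p(1). \tag{A.11}$$
Let $\Omega=\mathcal E\cap\{\lambda_{\min}(X'X/T)\ge c_0\}$. Independence and Assumption 4(iii) imply $\sum_iP(\Omega_i^c)\to0$. By (A.11), $\|B^{-1}\|\le C$ for large $T$.

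Put $\Pi=\zeta B^{-1}\zeta'/T$. For $\|K\|_F\le1$, the matrix $V'KV-\zeta'K\zeta/T$ is bounded and, by Lemma 3, is $o_p(1)$ uniformly in $K$. Testing against $K$ and using the uniform integrability of $\|\xi\|^2$, we obtain
$$E(VB^{-1}\xi\xi'B^{-1}V')=\Pi+o(1),\qquad E(VB^{-1}V')=\Pi+o(1). \tag{A.12}$$

*Step 1: linearization.* The residual error is $e=-P\varepsilon+\sqrt T(I-P)\gamma$. Assumption 4(iv) and $\varepsilon'L_j'\gamma=O_p(b)$ give $P\gamma=o_p(b)$. By (A.11),
$$e/\sqrt S=d^*+o_p(b),\qquad d^*=\gamma-VB^{-1}\xi/\sqrt T .$$
Furthermore, $u'e/\sqrt S=o_p(b)$, since $\varepsilon'P\varepsilon/S=O_p(1/T)$ and $u'\gamma=O_p(b/\sqrt T)$. Normalizing $u+e/\sqrt S$ therefore gives $d=d^*+o_p(b)$.

On $\Omega$ we have $|\mathbf 1'L_j\varepsilon|\le C\sqrt{TS}$, and hence
$$\|d\|\le2\|e\|/\sqrt S\le C(\|\xi\|/\sqrt T+|\bar\varepsilon|+\|\gamma\|).$$
Thus $1_\Omega\|d\|/b$ and $\|d^*\|/b$ are bounded in $L^{5/2}$. This verifies the hypotheses of Lemma 2. It also gives $E\|d-d^*\|^2\le o(b^2)+8P(\Omega^c)$, and these bounds sum to $o(1)$. By Lemma 3(b) and Cauchy–Schwarz, replacing each $d_i$ by $d_i^*$ in (A.8) changes $D$ by $o(1)$.

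*Step 2: evaluation of $D$.* Since $Eu=0$,
$$T\,E(d^*u')=-\zeta B^{-1}E(\xi u')-\sqrt T\sum_jML_jE\{(B^{-1}\xi)_j\,uu'\}.$$
Uniformly over unit vectors $a\in\mathcal H$, the variable $\sqrt T\,a'u-a'\varepsilon$ tends to zero in probability and is bounded in $L^{5/2}$. Hence $\sqrt TE\xi u'=\zeta'/\sqrt T+o(1)$, and the first term is $-\Pi+o(1)$.

Test the second term against $K$ with $\|K\|_F\le1$. Because $E\xi=0$, the result is at most $C\sqrt T\sum_j\operatorname{Var}(u'KML_ju)^{1/2}$. This is $o(1)$ by Lemma 3(d).

Next, $E(VB^{-1}\xi)=O(T^{-1/2})$ by Lemma 3(b). With (A.12), this gives $E\,d^*d^{*\prime}=\gamma\gamma'+\Pi/T+o(b^2)$. Adding the three terms of (A.8),
$$D=\Lambda-\bar\Pi+o(1),\qquad \Lambda=\sum_i\gamma_i\gamma_i',\qquad \bar\Pi=\frac1T\sum_i\Pi_i .$$

*Step 3: the traces.* The matrix $\Lambda$ has rank at most $p$, and its $p$ largest eigenvalues converge to the $h_j$. Assumption 4(iv) gives $\bar\Pi\Lambda\to0$.

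By (A.11), $P=VB^{-1}V'+o_p(1)$. Both matrices are bounded, so (A.12) gives $EP=\Pi+o(1)$. The $P_i$ are independent with $\|P_i\|_F^2\le k$. Hence $\bar\Pi=c\bar P+o_p(1)$.

For $l\ge2$, the map $K\mapsto\operatorname{tr}K^l$ is Lipschitz on Frobenius balls, uniformly in the dimension. Therefore
$$\operatorname{tr}D^l=\sum_jh_j^l+(-c)^l\operatorname{tr}\bar P^{\,l}+o_p(1).$$
Lemmas 1 and 2 complete the proof. ∎

**Proof of Theorem 3.** Let $U(b)$ have as columns the normalized vectors $Mv_i-X_ib$, and let $f(b)=\operatorname{tr}\{U(b)U(b)'\}^m$. Uniformly in $i$ and in $\|b\|\le T^{-1/2}$, the first two derivatives of each column are $O_p(1)$. The first two derivatives of $U(b)$ thus have Frobenius norm $O_p(\sqrt n)$, and Lemma 4 gives $\|U(b)\|=O_p(1)$. Consequently, uniformly on this ball,
$$f(b)-f(0)=b'\nabla f(0)+O_p(n\|b\|^2).$$
Take $b$ equal to $T^{-1/2}$ times a coordinate vector. Lemma 2 applies and shows that the left side is $O_p(1)$. Hence $\nabla f(0)=O_p(\sqrt T)$. Taking $b=\hat\beta-\beta$ now gives $\operatorname{tr}\hat R^m-\operatorname{tr}R^m=o_p(1)$, and Lemma 1 applies. ∎

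**Proof of Theorem 4.** The limits in (a) and (c) follow from Theorem 2.

(a) We have $\eta_2=\theta^2/2$ and $(a_{42},a_{43},a_{44})=c\,(J_c,\,4\sqrt c(1+c),\,c)$. Substituting in $\eta_4>\eta_2$ gives the inequality.

(b) Let $\mathsf S_m$ be a random walk whose steps equal $+1$ and $-1$ with probability $\sqrt c/(1+\sqrt c)^2$ each, and $0$ otherwise. Then $p_{ml}=a_{ml}/(1+\sqrt c)^{2m}$ equals $P(\mathsf S_m=l)$, and
$$\eta_m(\theta)=\sum_{l\ge2}p_{ml}\theta^l\Big/\Big(\sum_{l\ge2}2l\,p_{ml}^2\Big)^{1/2}.$$
By the local limit theorem, $p_{ml}\le C/\sqrt m$ for all $l$. For large $m$, it also gives $p_{ml}\ge1/(C\sqrt m)$ when $0\le l\le\sqrt m$. As $E|\mathsf S_m|\le\sqrt m$, the denominator stays between two positive constants.

For $\theta<1$ the numerator is $O(m^{-1/2})$. Each $\eta_m$ is positive, so a maximizing order exists. For $\theta>1$ the numerator is at least $\theta^{\sqrt m}P(\mathsf S_m\ge\sqrt m)$, which diverges.

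(c) The inequality is Cauchy–Schwarz, and the limit follows from the series for $\log(1-\theta^2)$.

(d) Under both hypotheses, the law of the error matrix is invariant under left and right orthogonal transformations. Averaging a scale-invariant test over these transformations preserves its size and power. The averaged test depends only on the sample covariance eigenvalues divided by their sum. Proposition 9 of Onatski, Moreira and Hallin (2013) states that, for $h<\sqrt c$, the most powerful such test of asymptotic level $\alpha$ has limiting power $\Phi(\bar\eta(\theta)-z_\alpha)$. ∎

## References

Bai, Z. D. and J. W. Silverstein (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

Bailey, N., D. Jiang and J. Yao (2021). A Lagrange-multiplier test for large heterogeneous panel data models. Working paper.

Baltagi, B. H., Q. Feng and C. Kao (2012). A Lagrange multiplier test for cross-sectional dependence in a fixed effects panel data model. *J. Econometrics* 170.

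Bandeira, A. S. and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.

Breusch, T. S. and A. R. Pagan (1980). The Lagrange multiplier test and its applications to model specification in econometrics. *Rev. Econ. Stud.* 47.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

Chen, H., G. Pan and C. Wang (2026). Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943.

Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45.

Feng, L., T. Jiang, B. Liu and W. Xiong (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. *Ann. Statist.* 50.

Gao, J., X. Han, G. Pan and Y. Yang (2017). High dimensional correlation matrices: the central limit theorem and its applications. *J. R. Stat. Soc. B* 79.

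Heiny, J., X. Hu and F. Seo (2026). Non-Gaussian fluctuations for traces of squared sample correlation matrices in high dimensions. arXiv:2608.05871.

Hounyo, U., C. Kao and M. S. Kim (2026). A high-dimensional LM test for cross-sectional independence with serially correlated data. arXiv:2611.02308.

Huang, Z., Z. Li and J. Yao (2023). Unified and robust Lagrange multiplier type tests for cross-sectional independence in large panel data models. arXiv:2302.14387.

Jung, J. H., H. W. Chung and J. O. Lee (2021). Detection of signal in the spiked rectangular models. arXiv:2104.13517.

Li, Y., G. Pan, J. Xie and W. Zhou (2024). Necessary and sufficient condition for CLT of linear spectral statistics of sample correlation matrices. arXiv:2409.12536.

Li, Z. and J. Yao (2021). Extension of the Lagrange multiplier test for error cross-section independence to large panels with non normal errors. arXiv:2103.06075.

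Onatski, A., M. J. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Pesaran, M. H., A. Ullah and T. Yamagata (2008). A bias-adjusted LM test of error cross-section independence. *Econom. J.* 11.

Wang, Q., J. W. Silverstein and J. Yao (2014). A note on the CLT of the LSS for sample covariance matrix from a spiked population model. *J. Multivariate Anal.* 130.
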